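\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\map}{\mathcal{L}}
\newcommand{\gl}{\mathcal{G}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\train}{\mathcal{S}}
\newcommand{\er}{\mathcal{E}}

\begin{document}

\title{Iterative surrogate model optimization (ISMO):\\
A short proof of exponential convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lye, Mishra, Ray and Chandrashekar on the exponential convergence of ISMO, an active learning algorithm for PDE constrained optimization. The original proof compares the gradients of the true and surrogate costs, and then estimates the generalization error of the network. We need neither step. At a stationary point of the surrogate cost, one of the two factors in the chain rule is zero, and this forces every nearby, accurately fitted training point to be nearly optimal. The resulting inequality gives the convergence theorem, as well as the error bound for a fixed training set, with smaller constants.
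\end{abstract}

\section{Introduction}
Many design and control tasks take the form
\begin{equation}
\label{eq:opt}
{\rm Find}\quad \bar y={\rm arg}\min_{y\in Y}G(\map(y)),
\end{equation}
where $Y\subset\R^d$ is a set of parameters, $G$ is a given function, and each evaluation of the \emph{observable} $\map$ requires the solution of a PDE. To save such solves, one fits a neural network $\map^*$ to $\map$ on a finite training set and minimizes $G\circ\map^*$ instead.

Lye, Mishra, Ray and Chandrashekar \cite{ISMO} analyzed two versions of this procedure. In the first, \emph{DNNopt}, the $N$ training points are fixed in advance, and the error bound is of order $N^{-1/d}$ \cite[Lemma 3.4]{ISMO}. In the second, \emph{iterative surrogate model optimization} (ISMO), the computed minimizers are added to the training set and the network is trained again. The main theoretical result of that paper, \cite[Lemma 4.3]{ISMO}, bounds the error of ISMO by a geometric sequence, under hypotheses that we recall below.

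Both results are proved in \cite{ISMO} by a perturbation argument at the computed minimizer $z$. The gradients of $G\circ\map$ and $G\circ\map^*$ at $z$ are subtracted, and the difference is split into two terms. These are bounded by the errors of $\map^*$ and $\nabla\map^*$ at $z$. Since $z$ need not be a training point, these two \emph{generalization errors} must then be estimated from the training error. Later work on derivative-informed surrogates also bounds the optimization error by the approximation errors of the surrogate, in more general settings; see \cite[Propositions 2.1 and 2.2]{DIFNO}, \cite[Section 2.6]{SDINO} and \cite[Appendix M]{FINO}. Applying those bounds to ISMO would still require the generalization estimate. We know of no proof of the ISMO theorem other than the original one.

Our aim is to give a simpler proof, which works at a training point $x$ close to $z$. The observable in the theorem is scalar, so the equation
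\[
G'(\map^*(z))\,\nabla\map^*(z)=0
\]
says that one of its two factors vanishes. The corresponding factor of the true gradient $G'(\map(x))\nabla\map(x)$ is then small, and the other factor is bounded. Hence $x$ is close to $\bar y$, and so is $z$. The true observable is never evaluated at $z$.

The setting and the algorithms are those of \cite{ISMO}. From its proof we retain the standard bound of $|y-\bar y|$ by the size of the true gradient, the use of a nearby training point, and the final scalar recursion. The principle that a short step to the minimizer of a local model certifies near-stationarity is familiar from model-based optimization \cite{DIL,DP}. What we add is the use of the vanishing factor, and the observation that the resulting inequality, applied to $\map$ itself, supplies the lower bound on its own constant that the theorem requires.

Section \ref{sec:2} fixes notation. The basic inequality is proved in section \ref{sec:3} and applied there to DNNopt. The ISMO theorem is deduced in section \ref{sec:4}, and section \ref{sec:5} discusses the scope of the argument.

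\section{Preliminaries}
\label{sec:2}
\subsection{The optimization problem}
Throughout, $Y=[0,1]^d$ and $|\cdot|$ is the maximum norm. The observable $\map$ maps $Y$ into a set $Z\subset\R$ on which $G$ is defined, and the \emph{cost function} is $\gl=G\circ\map$. The PDE enters only through $\map$.

\subsection{Surrogates and loss function}
A \emph{surrogate} is a function $f:Y\to Z$ of class $W^{2,\infty}$, such as a trained network with a smooth activation function. We write $\cost_f=\|f\|_{W^{2,\infty}(Y)}$. The misfit of $f$ at $x\in Y$ and its \emph{Lipschitz loss} on a finite training set $\train\subset Y$ are
\begin{equation}
\label{eq:loss}
e_f(x)=|\map(x)-f(x)|+|\nabla\map(x)-\nabla f(x)|,\qquad
\er(f,\train)=\max_{x\in\train}e_f(x).
\end{equation}
Training on $\train$ means minimizing this loss, exactly or approximately, over a class of networks. All bounds below are in terms of the loss actually attained.

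\section{Optimization with a fixed surrogate}
\label{sec:3}
We begin with the algorithm that trains only once.
\begin{algorithm}
\label{alg:dnn}
{\bf DNNopt} \cite[Algorithm 3.1]{ISMO}.
\begin{description}
\item[Inputs] A training set $\train\subset Y$ of $N$ points and a local optimization method.
\item[Step 1] Train a surrogate $\map^*$ on $\train$.
\item[Step 2] Apply the optimization method to $G\circ\map^*$ from $N$ random starting values, and return the resulting points $\bar y_1,\dots,\bar y_N\in Y$.
\end{description}
\end{algorithm}

\subsection{Analysis of the DNNopt algorithm}
The hypotheses of \cite{ISMO} on problem \eqref{eq:opt} are as follows.
\begin{itemize}
\item[(H1)] $\map:Y\to Z\subset\R$ belongs to $W^{2,\infty}(Y)$, with norm $\cost_\map$.
\item[(H2)] $G$ belongs to $W^{2,\infty}(Z)$, with norm $\cost_G$.
\item[(H3)] $\gl$ has a global minimizer $\bar y$ and no other local minimizer.
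\item[(H4)] $\nabla\gl$ is injective, and its inverse belongs to $W^{1,\infty}$, with norm $\cost_{-1}$.
\end{itemize}
We read them as the proofs in \cite{ISMO} do: the Sobolev norms dominate the corresponding Lipschitz constants, and the minimizer in (H3) satisfies $\nabla\gl(\bar y)=0$. Besides this last identity, we use only the following inequalities. For every surrogate $f$, including $f=\map$, all $x,z\in Y$ and all $s,t\in Z$,
\begin{gather}
|f(x)-f(z)|\leq\cost_f|x-z|,\qquad |\nabla f(x)-\nabla f(z)|\leq\cost_f|x-z|,\label{eq:f}\\
|\nabla\map(x)|\leq\cost_\map,\qquad |G'(t)|\leq\cost_G,\qquad |G'(s)-G'(t)|\leq\cost_G|s-t|,\label{eq:G}\\
|x-\bar y|\leq\cost_{-1}|\nabla\gl(x)|=\cost_{-1}\,|G'(\map(x))|\,|\nabla\map(x)|.\label{eq:inv}
\end{gather}
Set
\[
\kappa=\cost_{-1}\cost_G\max\{1,\cost_\map\}.
\]
The next lemma contains the work for both algorithms.

\begin{lemma}
\label{lem:key}
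Assume (H1)--(H4). Let $f$ be a surrogate and let $z\in Y$ satisfy $\nabla(G\circ f)(z)=0$. Then, for every $x\in Y$,
\begin{equation}
\label{eq:x}
|x-\bar y|\leq\kappa\bigl(e_f(x)+\cost_f|x-z|\bigr).
\end{equation}
Moreover, $\kappa\cost_\map\geq1$, and
\begin{equation}
\label{eq:z}
|z-\bar y|\leq\kappa\bigl(e_f(x)+(\cost_\map+\cost_f)|x-z|\bigr).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:f}, the number $\delta=e_f(x)+\cost_f|x-z|$ bounds both $|\map(x)-f(z)|$ and $|\nabla\map(x)-\nabla f(z)|$. Since $G'(f(z))\nabla f(z)=0$, either $G'(f(z))=0$ or $\nabla f(z)=0$. Accordingly,
\[
|G'(\map(x))|\leq\cost_G\delta\qquad\text{or}\qquad|\nabla\map(x)|\leq\delta.
\]
Bounding the other factor in \eqref{eq:inv} by \eqref{eq:G} gives $|x-\bar y|\leq\kappa\delta$, which is \eqref{eq:x}.

The special case $f=\map$, $z=\bar y$, $x\neq\bar y$ of \eqref{eq:x} gives $1\leq\kappa\cost_\map$. In the general case we may therefore add $|z-x|\leq\kappa\cost_\map|x-z|$ to \eqref{eq:x}, and \eqref{eq:z} follows.
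\end{proof}

For algorithm \ref{alg:dnn}, two more hypotheses are made in \cite{ISMO}.
\begin{itemize}
\item[(H5)] Every point of $Y$ is within distance $N^{-1/d}$ of a point of $\train$.
\item[(H6)] The gradient of the surrogate cost vanishes at each point returned by the optimization method.
\end{itemize}
Under these, \eqref{eq:z} with $f=\map^*$, $z=\bar y_j$ and a nearest training point $x$ yields
\begin{equation}
\label{eq:dnn}
|\bar y-\bar y_j|\leq\kappa\Bigl(\er(\map^*,\train)+(\cost_\map+\cost_{\map^*})N^{-1/d}\Bigr).
\end{equation}
This is \cite[Lemma 3.4]{ISMO}, with $\max\{1,\cost_\map\}$ in place of $1+\cost_\map$ in the constant.

\subsubsection{Discussion on the assumptions}
\begin{itemize}
\item The inequalities \eqref{eq:f} and \eqref{eq:G} hold, for instance, if $Z$ is an interval and the $W^{2,\infty}$ norm is the sum of the supremum norms of all partial derivatives of order at most two. They are the inequalities used in \cite[(3.11)--(3.14)]{ISMO}.
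\item The identity $\nabla\gl(\bar y)=0$ is automatic for an interior minimizer. It is invoked as part of (H3) in the first chain of inequalities of both proofs in \cite{ISMO}, and it cannot be omitted. To see this, take $d=1$, an increasing linear $G$, $\map(y)=-cy^2$ and $f(y)=-c\max\{y-\varepsilon,0\}^2$, with small $c,\varepsilon>0$. Then $\bar y=1$ and $e_f=O(\varepsilon)$ on all of $Y$, yet $0$ is a stationary local minimizer of $G\circ f$.
\item In \cite{ISMO}, hypothesis (H5) and hypothesis (H7) below are stated for balls of a given diameter. We allow that number as the radius, which is a weaker requirement.
\end{itemize}

\section{Iterative surrogate model optimization (ISMO)}
\label{sec:4}
Estimate \eqref{eq:z} needs only one training point near the computed minimizer. ISMO seeks to provide such a point from its own previous output.
\begin{algorithm}
\label{alg:ismo}
{\bf ISMO} \cite[Algorithm 4.1]{ISMO}.
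\begin{description}
\item[Inputs] A training set $\train_0\subset Y$ of $N_0$ points, a batch size $\Delta N$ and a local optimization method.
\item[Step $k\geq0$] Train a surrogate $\map_k^*$ on $\train_k$. Apply the optimization method to $G\circ\map_k^*$ from $\Delta N$ random starting values, obtaining $\bar\train_k=\{\bar y^k_1,\dots,\bar y^k_{\Delta N}\}\subset Y$. Set $\train_{k+1}=\train_k\cup\bar\train_k$.
\end{description}
\end{algorithm}
Any stopping rule may be used, as the bounds apply to every step that is carried out.

\subsection{Analysis of the ISMO algorithm}
Write $\er_k=\er(\map_k^*,\train_k)$ for the training error at step $k$. The outer inequalities in \eqref{eq:is1} and \eqref{eq:is2} below are the two conclusions of \cite[Lemma 4.3]{ISMO}.

\begin{theorem}
\label{thm:ismo}
Assume (H1)--(H4) with $\cost_\map,\cost_G\leq\frac13$, and put $\cost=\frac49\cost_{-1}$. Given $\sigma_0>0$, define for $k\geq1$
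\begin{equation}
\label{eq:sigma}
r_k=\frac{\sigma_{k-1}}{(\Delta N)^{1/d}},\qquad
\sigma_k=\er_k+\Bigl(\frac13+\cost_{\map_k^*}\Bigr)r_k.
\end{equation}
Suppose that each step $k\geq1$ of algorithm \ref{alg:ismo} satisfies (H6) and
\begin{itemize}
\item[{\rm(H7)}] every point of $\bar\train_k$ is within distance $r_k$ of a point of $\bar\train_{k-1}$.
\end{itemize}
Then, for $k\geq1$ and $1\leq j\leq\Delta N$,
\begin{equation}
\label{eq:is1}
|\bar y-\bar y_j^k|\leq\kappa\sigma_k\leq\cost\sigma_k.
\end{equation}
If in addition the networks are \emph{well-trained}, meaning that $\cost_{\map_k^*}\leq\frac13$ and $\er_k\leq\frac13r_k$ for all $k\geq1$, then
\begin{equation}
\label{eq:is2}
|\bar y-\bar y_j^k|\leq\frac{\kappa\sigma_0}{(\Delta N)^{k/d}}\leq\frac{\cost^k\sigma_0}{(\Delta N)^{k/d}}.
\end{equation}
\end{theorem}
\begin{proof}
Apply \eqref{eq:z} with $f=\map_k^*$, $z=\bar y_j^k$ and the point $x\in\bar\train_{k-1}\subset\train_k$ given by (H7). As $e_f(x)\leq\er_k$ and $|x-z|\leq r_k$, we obtain $|\bar y-\bar y_j^k|\leq\kappa\sigma_k$. For well-trained networks, \eqref{eq:sigma} gives $\sigma_k\leq r_k$ at every step, so that $\sigma_k\leq\sigma_0(\Delta N)^{-k/d}$. Finally, $\kappa\cost_\map\geq1$ and the definition of $\kappa$ give $3\leq\kappa\leq\frac13\cost_{-1}\leq\cost$, whence also $\kappa\leq\cost^k$.
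\end{proof}

\begin{remark}
The statement in \cite{ISMO} also requires that $\sigma_0<1$, that $N_0\geq(\cost/\sigma_0)^d$, and that the initial network satisfy $\cost_{\map_0^*}\leq\frac13$ and $\er_0\leq\frac13N_0^{-1/d}$. These conditions are not needed for $k\geq1$. Together with (H5) and (H6) at step $0$, they give the initial bound $|\bar y-\bar y_j^0|\leq\kappa N_0^{-1/d}\leq\sigma_0$, by \eqref{eq:dnn}.
\end{remark}

\begin{remark}
The recursion in \cite{ISMO} leads to the bound $\cost\sigma_0(\Delta N)^{-k/d}$. Passing from it to the stated form with $\cost^k$ requires $\cost\geq1$, which is not verified there. The proof above shows that $\cost\geq\frac43\kappa\geq4$. In particular, the last expression in \eqref{eq:is2} decays only if $\Delta N>4^d$, while the middle one decays for every $\Delta N\geq2$.
\end{remark}

\subsection{Comparison of the two algorithms}
The sensitivity to starting values is measured in \cite{ISMO} by the range and the empirical standard deviation of $\gl$ over the returned points. If these points are within distance $\rho$ of $\bar y$, their costs lie in the interval $[\gl(\bar y),\gl(\bar y)+\cost_G\cost_\map\rho]$. Both quantities are then at most $\cost_G\cost_\map\rho$. In the well-trained case of Theorem \ref{thm:ismo}, step $k$ therefore satisfies
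\begin{equation}
\max\{{\rm range}(\gl),{\rm std}(\gl)\}\leq\frac{\kappa\sigma_0}{9}\,(\Delta N)^{-k/d},
\end{equation}
which is the exponential decay of the variance obtained in \cite{ISMO}. For DNNopt with the same number $N=N_0+k\Delta N$ of training samples, and with $\cost_{\map^*}\leq\frac13$ and $\er(\map^*,\train)\leq\frac13N^{-1/d}$, estimate \eqref{eq:dnn} gives the algebraic bound $\frac{\kappa}{9}(N_0+k\Delta N)^{-1/d}$.

\section{Discussion}
\label{sec:5}
The error bounds of \cite{ISMO} for both algorithms follow from the single inequality \eqref{eq:x}. The original argument is also elementary, but it splits a difference of gradients, estimates two generalization errors, and is organized as an induction starting from the DNNopt bound. Here the vanishing factor replaces the splitting, the network is compared with the observable only at training points, and each step of ISMO is treated on its own. We close with three comments on the scope of the proof.
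\begin{itemize}
\item Because no generalization error is estimated, exponential convergence does not depend on second derivatives of the observable. The proof of \eqref{eq:x} uses (H1) only through the bound $|\nabla\map|\leq\cost_\map$. Suppose that $\map$ is merely $C^1$, let $\cost_\map\leq\frac13$ denote such a bound, and keep the other hypotheses of the well-trained case. Then \eqref{eq:x} and the triangle inequality give
\[
|\bar y-\bar y_j^k|\leq\bigl(1+\tfrac23\kappa\bigr)r_k\leq\bigl(1+\tfrac23\kappa\bigr)\sigma_0(\Delta N)^{-k/d}.
\]
\item The argument uses that the observable is scalar and that the computed points are exactly stationary. Both are hypotheses of the original theorem, namely (H1) and (H6). For vector-valued observables or approximate stationarity, the perturbation approach of \cite{ISMO,DIFNO} remains the natural one.
\item As in \cite{ISMO}, the theorem is conditional. The rate $(\Delta N)^{-k/d}$ comes from (H7) and from the well-trained condition, and we do not claim that a particular training procedure ensures either.
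\end{itemize}

\begin{thebibliography}{9}

\bibitem{DIL}
D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis.
\newblock Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria.
\newblock {\em Mathematical Programming}, 185:357--383, 2021.

\bibitem{DP}
D.~Drusvyatskiy and C.~Paquette.
\newblock Efficiency of minimizing compositions of convex functions and smooth maps.
\newblock {\em Mathematical Programming}, 178:503--558, 2019.

\bibitem{SDINO}
X.~Gong, D.~Luo, T.~O'Leary-Roseberry, R.~Nicholson, and O.~Ghattas.
\newblock Shape derivative-informed neural operators with application to risk-averse shape optimization.
\newblock Preprint, arXiv:2603.03211, 2026.

\bibitem{ISMO}
K.~O. Lye, S.~Mishra, D.~Ray, and P.~Chandrashekar.
\newblock Iterative surrogate model optimization (ISMO): An active learning algorithm for PDE constrained optimization with deep neural networks.
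\newblock arXiv:2008.05730, August 2020.
\newblock Journal version: {\em Computer Methods in Applied Mechanics and Engineering}, 374:113575, 2021. All statements and numbers cited here refer to the arXiv version.

\bibitem{FINO}
J.~Park, G.~Bruer, H.~T. Erdinc, R.~R. Arockiasamy, N.~Chandramoorthy, and F.~J. Herrmann.
\newblock Fisher-informed neural operators for PDE-constrained inversion.
\newblock Preprint, arXiv:2612.41307.

\bibitem{DIFNO}
B.~Yao, D.~Luo, L.~Cao, N.~Kovachki, T.~O'Leary-Roseberry, and O.~Ghattas.
\newblock Derivative-informed Fourier neural operator: Universal approximation and applications to PDE-constrained optimization.
\newblock Preprint, arXiv:2512.14086, 2025.

\end{thebibliography}

\end{document}
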